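# LIMIT SETS OF MM ALGORITHMS FOR VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

Penalized least squares estimates are often computed by iterative ridge regression, the minorize–maximize (MM) algorithm of Hunter and Li. For a design of full rank, the limit points of this algorithm form a compact connected set. This article shows that, over the class of concave penalties for which the algorithm was proposed, there is no further topological restriction. For every nonempty compact connected subset of $R^m$, we construct a regression with $6m+2$ covariates and a concave penalty for which that set is exactly the limit set of the first $m$ coefficients, starting from the least squares estimate. In particular, the iterates can visit all $2^m$ submodels infinitely often. Convergence can already fail with seven nearly orthonormal covariates and a penalty whose derivative is arbitrarily close to that of LASSO or SCAD. The responses in such examples must be exceptional: for each penalty in the class and each full-rank design, we prove convergence for almost every response. A four-observation example also shows that the Newton–Raphson version with step-halving need not converge from every starting value in LASSO-penalized logistic regression.

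*Key words and phrases.* Convergence, LASSO, limit set, local quadratic approximation, MM algorithm, penalized least squares, SCAD.

**1. Introduction.** Hunter and Li [11] identify the local quadratic approximation (LQA) of Fan and Li [9] as an MM algorithm, and they perturb it so that a deleted covariate can return to the model. Their method applies to any nondecreasing concave penalty with finite slope at zero. They give conditions under which all limit points are stationary, and they deduce convergence when there is only one stationary point. This leaves open whether the iterates always converge, even in linear regression, where each step is an exact ridge regression.

Later work obtains convergence from additional assumptions. One is that stationary points are isolated; see Vaida [16] and Schifano, Strawderman and Wells [15]. Another, which covers the standard penalties, is the Kurdyka–Łojasiewicz inequality; see [1, 2, 4] and, for reweighting algorithms, [12]. For general objective functions some such assumption is needed. Boyles [6] gives a generalized EM sequence that approaches a circle, gradient flows can spiral around a circle of critical points [1, 14], and Bolte and Pauwels [5] construct smooth convex functions on which several descent methods fail to converge.

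These counterexamples are free to choose either the steps or a function of several variables. Penalized least squares allows neither choice. The steps are prescribed, the coefficients interact only through a quadratic form, and the rest of the objective comes from one concave function of one variable. It is natural to hope that this structure forces convergence. We show that it does not, and that every compact connected set arises as a limit set. We know of no earlier nonconvergent example for the exact algorithm in a full-rank linear model.

Section 2 describes the algorithm. Section 3 states the results and explains the construction. Section 4 gives three examples, the last of which contradicts Corollary 3.3 of [11] when step-halving is used. Section 5 discusses what remains open. The main proofs are in the Appendix.

**2. Iterative ridge regression.** Let $\mathbf X$ be an $n\times d$ matrix of rank $d$, and put $G=\mathbf X^T\mathbf X/n$ and $b=\mathbf X^T\mathbf y/n$. For $n\ge d$, every positive definite $G$ and every $b$ arise from some data. Call a penalty $p$ *admissible* if it is continuous, nondecreasing and concave on $[0,\infty)$, with $p(0)=0$ and $p'(0+)<\infty$. The LASSO penalty has $p'=\lambda$. The SCAD penalty has $p'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, where $a>2$.

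For $\varepsilon>0$, maximizing the perturbed penalized likelihood of [11] amounts to minimizing

$$F(\beta)=\tfrac12\beta^TG\beta-b^T\beta+\sum_{j=1}^dP(\beta_j),\qquad P(t)=\int_0^{|t|}\frac{s\,p'(s+)}{\varepsilon+s}\,ds. \tag{2.1}$$

The algorithm, equation (3.17) of [11], is

$$\beta^{(k+1)}=(G+E_k)^{-1}b,\qquad E_k=\operatorname{diag}\left\{\frac{p'(|\beta_j^{(k)}|+)}{\varepsilon+|\beta_j^{(k)}|}\right\}. \tag{2.2}$$

Its usual starting value is the least squares estimate $\tilde\beta=G^{-1}b$. Taking $\varepsilon=0$ gives the unperturbed LQA, provided that no coefficient vanishes.

By Propositions 3.1 and 3.2 of [11], step (2.2) minimizes a quadratic with Hessian $G+E_k$ that lies above $F$ and agrees with it at $\beta^{(k)}$. Hence, with $\Delta_k=\beta^{(k+1)}-\beta^{(k)}$,

$$F(\beta^{(k)})-F(\beta^{(k+1)})\ge\tfrac12\Delta_k^T(G+E_k)\Delta_k. \tag{2.3}$$

When $p$ is differentiable, $\Delta_k=-(G+E_k)^{-1}\nabla F(\beta^{(k)})$.

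The *limit set* of a sequence is the set of its limit points, and a *continuum* is a nonempty compact connected set. The iterates are bounded by (2.2), and $\Delta_k\to0$ by (2.3). A bounded sequence whose increments tend to zero has a continuum as its limit set [13]. Wu [18] uses the same fact for EM algorithms.

**3. Limit sets of the algorithm.**

3.1. *Every continuum occurs.* Our first result concerns problems close to the most favorable case, an orthonormal design with a standard penalty.

THEOREM 3.1. *Let $p_0$ be the LASSO or SCAD penalty with $\lambda>0$. Fix $\varepsilon\ge0$, $0<\eta<1$, a continuum $K\subset R^m$ and $n\ge d=5m+2$. There exist data $(\mathbf X,\mathbf y)$ and an admissible penalty $p$ such that:*

(a) *$p'=\rho p_0'$, where $\rho$ is infinitely differentiable and nonincreasing, with values in $[1-\eta,1]$.*

(b) *$G$ has unit diagonal, $\|G-I\|\le\eta$, and $F(\beta)+\eta\|\beta\|^2$ is convex.*

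(c) *For every starting value in a neighborhood of $\tilde\beta$, the limit set of* (2.2) *consists of global minimizers of $F$. Projection onto the first $m$ coordinates maps it homeomorphically onto a translated and scaled copy of $K$.*

Strict convexity of $F$ guarantees convergence, and part (b) shows that no fixed amount of negative curvature can be allowed in its place. The copy of $K$ in this theorem is small. If covariates may have different scales, then both its size and its position can be prescribed.

THEOREM 3.2. *Fix $\lambda>0$, $\varepsilon>0$, $0<\eta<1$, a continuum $K\subset R^m$ and $n\ge d=6m+2$. There exist full-rank data $(\mathbf X,\mathbf y)$ and a twice continuously differentiable admissible penalty with $(1-\eta)\lambda\le p'\le\lambda$ such that, for every starting value in a neighborhood of $\tilde\beta$, the limit set of $(\beta_1^{(k)},\dots,\beta_m^{(k)})$ is $K$. All limit points of $\beta^{(k)}$ are global minimizers of $F$.*

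A projection of a continuum is a continuum, so we obtain a characterization.

COROLLARY 3.1. *Fix $\varepsilon>0$. A subset of $R^m$ is the limit set of $m$ coefficients of* (2.2), *started at $\tilde\beta$, for some full-rank regression and some admissible penalty, if and only if it is a continuum.*

3.2. *A valley built from functions of one variable.* As in [1, 14], the iterates will descend a narrow valley of infinite length. The difficulty is to build the valley from the ingredients in (2.1).

Let $\psi:R\to R$ have a continuous derivative lying between two positive constants. Let $\Psi$ be an antiderivative of $\psi$, with convex conjugate $\Psi^*$. The gap in Young's inequality is

$$Y_\psi(x,q)=\Psi(x)+\Psi^*(q)-xq=\int_{\psi^{-1}(q)}^x\{\psi(s)-q\}\,ds. \tag{3.1}$$

It lies between two positive multiples of $\{q-\psi(x)\}^2$, yet its only interaction term is bilinear. Such gaps have been used to encode nonlinear equations in other settings, for example in [10].

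With these gaps we can place two points on a strictly convex curve and prescribe the chord between them. The slope of the chord then determines where the points are, however short the chord may be. A chord that shrinks to zero while its slope oscillates therefore keeps the points moving. The next proposition makes this precise.

Write $\alpha(z)=e^{-1/z}$ for $z>0$ and $\alpha(z)=0$ otherwise. For $\xi\in R^N$, let $x$ denote the first $m$ coordinates and $z$ the last, and let $\nabla_0$ be the gradient in all coordinates except $z$. The letters $c$ and $C$ denote positive constants whose values may change.

PROPOSITION 3.1. *Let $K_0\subset R^m$ be a continuum and let $N=5m+2$. There is a function $W\ge0$ on $R^N$ that is a quadratic form plus a sum of infinitely differentiable functions of single coordinates, each with bounded second derivative. There is also a bounded smooth curve $\sigma(z)$, $0<z\le2$, with last coordinate $z$, on which $W$ vanishes. They satisfy the following.*

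(a) *For all $j$ and $z\le1$, $\sigma_j(z)\le\sigma_j(1)-c(1-z)$. The limit points of $\sigma(z)$ as $z\downarrow0$ form the graph of a continuous function of $x\in K_0$.*

(b) *There is a sequence $\kappa_2,\kappa_3,\dots$ with limit set $K_0$ and $\|\kappa_{l+1}-\kappa_l\|\ge1/(l+1)$, such that the $x$ part of $\sigma(z)$ equals $\kappa_l$ whenever $|1/z-l|\le1/4$.*

(c) *For $\xi$ in any fixed bounded set and $0<z\le2$,*

$$\|\xi-\sigma(z)\|\le C\sqrt{W(\xi)}/\alpha(z). \tag{3.2}$$

*If in addition $\sqrt{W(\xi)}\le c\,\alpha(z)$, then*

$$\|\nabla_0W(\xi)\|\ge c\,\alpha(z)\sqrt{W(\xi)}. \tag{3.3}$$

(d) *On a neighborhood of $\sigma(1)$ there is a vector field $Z$ with positive components such that $Z^T\nabla W=0$.*

Adding a small multiple of $\alpha(z)^4$ to $W$ tilts the valley toward $z=0$. We assign disjoint intervals to the coordinates, so that a single penalty can carry all the functions of one variable. Parts (a) and (d) bring the iterates from the least squares estimate into the valley. Parts (b) and (c) keep them there.

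3.3. *Convergence for almost every response.* Hunter and Li propose the data-dependent perturbation

$$\varepsilon=\frac{\tau}{2np'(0+)}\min\{|\tilde\beta_j|:\tilde\beta_j\ne0\}, \tag{3.4}$$

where $\tau>0$ is a tolerance and $p'(0+)>0$. The next result allows this choice.

PROPOSITION 3.2. *Fix a design of full rank and an admissible penalty. Let $\varepsilon$ be a positive constant or be given by* (3.4). *For Lebesgue-almost every $\mathbf y$, algorithm* (2.2) *converges from every starting value.*

Neither smoothness nor a Kurdyka–Łojasiewicz inequality is assumed. The argument is of Sard type; Durand and Nikolova [7] give related results on local minimizers for almost all data.

**4. Examples.**

EXAMPLE 1 (*Seven covariates*). Take $K=[0,1]$ in Theorem 3.1. There are seven standardized covariates with arbitrarily small correlations. The algorithm map is continuous, each surrogate has a unique optimizer, and the penalized likelihood increases to its global maximum. Nevertheless, the first coefficient crosses an interval infinitely often.

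EXAMPLE 2 (*All submodels*). Take $K=[-M,M]^m$ in Theorem 3.2, and call a covariate selected when its coefficient exceeds a fixed cutoff in $(0,M)$ in absolute value. Among the first $m$ covariates, each of the $2^m$ subsets is then the selected one infinitely often, with every pattern of signs. Thus the reentry of covariates that the perturbation permits may never end. By continuity, any prescribed finite number of such visits occurs for an open set of responses.

EXAMPLE 3 (*Logistic regression*). Outside the linear model, algorithm (3.15) of [11] takes a Newton–Raphson step on the surrogate, and the suggested rule is to halve the step until the surrogate improves. Corollary 3.3 of [11] asserts convergence of (3.15) for LASSO whenever the log-likelihood is strictly concave with compact upper level sets. It is known that Newton–Raphson can fail to be monotone for concave likelihoods [3]. In the following example it is monotone and still does not converge.

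Take one covariate with values $(200,200,2,2)$, no intercept, and responses $(0,1,0,1)$. Let $\lambda=49.9$ and $0<\varepsilon\le5\times10^{-4}$. Up to a constant, the negative log-likelihood is

$$f(\beta)=2\log\cosh(100\beta)+2\log\cosh\beta.$$

This is strictly convex and coercive, and the penalized estimate is $0$. A full step sends $\beta$ to $-\operatorname{sgn}(\beta)T(|\beta|)$, where

$$T(s)=\frac{f'(s)-sf''(s)}{f''(s)+4\lambda/(\varepsilon+s)}.$$

Since $f'''<0$ on $(0,\infty)$, the numerator is positive and increasing and the denominator is decreasing. Hence $T$ is strictly increasing. With $g(s)=\tanh s-2s\operatorname{sech}^2s$, the sign of $T(s)-s$ is that of

$$100g(100s)+g(s)-\frac{99.8\,s}{\varepsilon+s}.$$

The first two terms sum to more than $99.90$ at $s=0.1$ and to less than $99.68$ at $s=0.5$. The fraction is always below $99.8$, and it exceeds $99.70$ at $s=0.5$. Therefore $T(0.1)>0.1$ and $T(0.5)<0.5$.

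From $\beta^{(0)}=0.5$, full steps thus alternate in sign, while their absolute values decrease strictly and stay above $0.1$. Each surrogate for the penalized likelihood is even and strictly decreasing in $|\beta|$, so every full step is accepted. The iterates approach two nonstationary points. The corollary therefore needs a stronger step-length rule or a restriction on the starting value. Our starting value here is not the maximum likelihood estimate.

**5. Discussion.** For full-rank linear regression with an admissible penalty and $\varepsilon>0$, the algorithm converges for almost every response. Theorems 3.1 and 3.2 show that the word "almost" cannot be removed, and that connectedness and compactness are all that can be said about the limit set in general. In particular, a quadratic loss and a smooth, separable, concave penalty do not make the additional assumptions in [2, 4, 15, 16] redundant. The remark at the end of the proof of the theorems shows that the local linear approximation of Zou and Li [19] fails in the same way.

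Our penalties depend on $K$ and $\varepsilon$. They are perturbations of LASSO and SCAD, and for those two penalties themselves (2.2) does converge when $\varepsilon>0$. We do not know the smallest number of covariates for which convergence can fail; seven is only an upper bound.

## APPENDIX

PROOF OF PROPOSITION 3.1. Since $K_0$ is compact and connected, for each $i$ there is a finite chain in $K_0$, with steps at most $1/i$, that starts and ends at a fixed base point and passes through a $1/i$-net. Concatenating these chains gives a sequence, indexed by $l\ge2$, with limit set $K_0$ and increments tending to zero. Moving the $l$th term by at most $2/l$, successively in $l$, gives a sequence $\kappa_l$ that also satisfies $\|\kappa_{l+1}-\kappa_l\|\ge1/(l+1)$.

Let $\zeta$ be a smooth nondecreasing function equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Put

$$\gamma(z)=\kappa_l+(\kappa_{l+1}-\kappa_l)\,\zeta(1/z-l)\qquad\text{for } l\le1/z\le l+1,\ l\ge2,$$

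and $\gamma(z)=\kappa_2$ for $7/4\le1/z\le2$. Extend $\gamma$ smoothly to all $z>0$ so that it is eventually constant and $\gamma_i(z)\le\gamma_i(1)-(1-z)$ for $z\le1$. This is possible by making $\gamma_i(1)$ large.

Let $\theta(x)=2x+\sqrt{1+x^2}$, so that $1<\theta'<3$ and $\theta''>0$. Define

$$h_i(z)=\theta\{\gamma_i(z)+\alpha(z)\}-\theta\{\gamma_i(z)\}=\alpha(z)\int_0^1\theta'\{\gamma_i(z)+s\alpha(z)\}\,ds$$

for $z>0$, and $h_i(z)=0$ for $z\le0$. Near zero, each derivative of $\gamma$ is bounded by a multiple of a power of $1/z$. Hence $h_i$ is infinitely differentiable on $R$, and $h_i'$ is bounded. Choose $L\ge1+\max_i\sup|h_i'|$, and put $\psi_0(z)=z+\alpha(z)$ and $\psi_i(z)=Lz+h_i(z)$.

Write $\xi=(x,\bar x,q,\bar q,v,u,z)$, where the first five blocks lie in $R^m$. Define the linear forms

$$r_i=\bar x_i-x_i-(u-z),\qquad \bar r_i=\bar q_i-q_i-(v_i-Lz),$$

and set

$$W=Y_{\psi_0}(z,u)+\sum_{i=1}^m\left\{Y_{\psi_i}(z,v_i)+Y_\theta(x_i,q_i)+Y_\theta(\bar x_i,\bar q_i)+\tfrac12r_i^2+\tfrac12\bar r_i^2\right\}.$$

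By (3.1), $W$ has the required form. It is comparable to the sum of squares of the $5m+1$ *residuals*

$$u-\psi_0(z),\quad v_i-\psi_i(z),\quad a_i=q_i-\theta(x_i),\quad \bar a_i=\bar q_i-\theta(\bar x_i),\quad r_i,\quad \bar r_i.$$

Let $\sigma(z)$ be the point with $x_i=\gamma_i(z)$, $\bar x_i=x_i+\alpha(z)$, $q_i=\theta(x_i)$, $\bar q_i=\theta(\bar x_i)$, $v_i=\psi_i(z)$ and $u=\psi_0(z)$. All residuals vanish there. Parts (a) and (b) follow from the choice of $\gamma$, because $\alpha$ is nondecreasing and $\theta',\psi_0',\psi_i'\ge1$.

For (c), every residual is $O(\sqrt W)$. Therefore

$$\bar x_i-x_i=\alpha+O(\sqrt W),\qquad \theta(x_i+\alpha)-\theta(x_i)=h_i(z)+O(\sqrt W). \tag{A.1}$$

On bounded sets, the function $s\mapsto\theta(s+\alpha)-\theta(s)$ has derivative at least $c\alpha$, and it equals $h_i(z)$ at $\gamma_i(z)$. Thus $|x_i-\gamma_i(z)|\le C\sqrt W/\alpha$. The residuals give the same bound for the other coordinates, which proves (3.2).

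Next, the mean value theorem gives $\theta^{-1}(q_i)-x_i=a_i/A_i$, where $A_i\in(1,3)$ and $A_i=\theta'(x_i)+O(\sqrt W)$. Define $\bar A_i$ in the same way. Then

$$W_{x_i}=-a_i-r_i,\quad W_{q_i}=a_i/A_i-\bar r_i,\quad W_{\bar x_i}=-\bar a_i+r_i,\quad W_{\bar q_i}=\bar a_i/\bar A_i+\bar r_i,$$

and so

$$W_{x_i}+A_iW_{q_i}+W_{\bar x_i}+\bar A_iW_{\bar q_i}=(\bar A_i-A_i)\bar r_i.$$

If $\sqrt W/\alpha$ is small enough, (A.1) gives $\bar A_i-A_i\ge c\alpha$. Hence $|\bar r_i|\le C\|\nabla_0W\|/\alpha$, and the four partial derivatives give the same bound for $a_i$, $\bar a_i$ and $r_i$. The identities

$$W_u=\psi_0^{-1}(u)-z-\sum_ir_i,\qquad W_{v_i}=\psi_i^{-1}(v_i)-z-\bar r_i$$

give it for the remaining residuals. This proves (3.3).

For (d), Taylor's formula shows that each gap $Y_\psi(x,q)$ in $W$ is $\{x-\psi^{-1}(q)\}^2$ times a smooth positive function. Thus $W=\|\mathcal R\|^2$ for a smooth map $\mathcal R:R^N\to R^{N-1}$. By (3.2) with $z=1$, the Jacobian of $\mathcal R$ in the first $N-1$ coordinates is nonsingular at $\sigma(1)$. Near that point there is therefore a unique continuous field $Z$, with last component $1$, in the kernel of the derivative of $\mathcal R$. At $\sigma(1)$ it equals $\sigma'(1)$, whose components are positive by (a). □

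PROOF OF THEOREMS 3.1 AND 3.2. We treat the two theorems together as Cases 1 and 2. There are two small parameters: $\delta\in(0,1)$ is chosen first, and then $\mu\in(0,1)$ is taken sufficiently small. The constants $c$ and $C$ do not depend on $\delta$, $\mu$ or the iteration number.

*Step 1: Placing the valley.* In Case 1, let $K_0=K$. In Case 2, let $p_0$ be the LASSO penalty, put

$$\psi(t)=t+\frac{\lambda t}{\varepsilon+|t|},$$

and let $K_0$ be the coordinatewise image of $K$ under $\psi$. Apply Proposition 3.1.

Change coordinates by $w=w^\circ+\omega\xi$, where $\omega>0$. Let $I_j$ be the image of $[\inf_z\sigma_j(z)-1,\ \sigma_j(1)]$. Choose $\omega$ and $w^\circ$ so that the $I_j$ are disjoint subintervals of $(\lambda/2,\lambda)$ with small total length; Step 2 specifies how small. From now on, $W$, $x$ and $z$ are functions of $w$, and $\sigma$ is a curve in the $w$ coordinates. This changes only the constants in Proposition 3.1. The point $w^*=\sigma(1)$ is the upper corner of the box $\mathcal B=\prod_jI_j$.

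Put $H=W+\delta\alpha(z)^4$. In Case 2, introduce further variables $t\in R^m$ and put

$$\Gamma(t,w)=\sum_{i=1}^mY_\psi(t_i,x_i).$$

In Case 1, $\Gamma=0$, and all terms below involving $t$, $\Psi$ or $\Psi^*$ are omitted. We may write

$$H+\sum_i\Psi^*(x_i)=\tfrac12w^TDw+\sum_j\phi_j(w_j),$$

where $D$ is symmetric with zero diagonal and $|\phi_j''|\le C$. The $\phi_j$ are infinitely differentiable in Case 1 and twice continuously differentiable in Case 2.

*Step 2: The penalty and the data.* Let $\varepsilon_\mu=\varepsilon$ in Case 1 and $\varepsilon_\mu=\mu\varepsilon$ in Case 2. Let $\chi_j$ be a smooth function with values in $[0,1]$ that equals $1$ on $I_j$ and vanishes at distance at least $\mu$ from $I_j$. Define $\rho$ by $\rho(0)=1$ and the linear differential equation

$$\rho'(s)=-\sum_j\chi_j(s)\left[\frac{\varepsilon_\mu+s}{\lambda s}\{1-\mu\phi_j''(s)\}+\frac{\varepsilon_\mu\rho(s)}{s(\varepsilon_\mu+s)}\right].$$

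For small $\mu$, and while $0\le\rho\le1$, the bracket is positive and bounded on $[\lambda/2,\lambda]$ in terms of $\lambda$ and $\varepsilon$ alone. If the total length of the $I_j$ is small enough in terms of $\lambda$, $\varepsilon$ and $\eta$, then $\rho$ is nonincreasing with values in $[1-\eta,1]$.

Let $\Pi$ be the even function with $\Pi(0)=0$ and derivative

$$\pi(s)=\frac{\rho(|s|)\,p_0'(|s|)\,s}{\varepsilon_\mu+|s|}.$$

For $0<s<\lambda$, differentiation gives

$$\pi'(s)=-\sum_j\chi_j(s)\{1-\mu\phi_j''(s)\}+\Big\{1-\sum_j\chi_j(s)\Big\}\frac{\lambda\varepsilon_\mu\rho(s)}{(\varepsilon_\mu+s)^2}. \tag{A.2}$$

Put $\bar b_j=w_j^*+\pi(w_j^*)-\mu\phi_j'(w_j^*)$, and define, up to an additive constant,

$$J(t,w)=\frac1\mu\sum_j\{\tfrac12w_j^2+\Pi(w_j)-\bar b_jw_j\}+\tfrac12w^TDw+\sum_i\{\Psi(t_i)-t_ix_i\}.$$

In Case 1, take $\beta=w$, $p'=\rho p_0'$, $G=I+\mu D$ and $b=\bar b$. Then $F=\mu J$ up to a constant. Parts (a) and (b) of Theorem 3.1 hold for small $\mu$, since $\pi'\ge-1-C\mu$. If $\varepsilon=0$, then $\pi$ also has an upward jump at zero, which only helps in this lower bound and in those below.

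In Case 2, write $x=Sw+x^\circ$, and take

$$\beta=\begin{pmatrix}t\\ w/\mu\end{pmatrix},\qquad p'(s)=\lambda\rho(\mu s),\qquad G=\begin{pmatrix}I&-\mu S\\-\mu S^T&\mu I+\mu^2D\end{pmatrix},\qquad b=\begin{pmatrix}x^\circ\\ \bar b\end{pmatrix}.$$

For small $\mu$, $G$ is positive definite. Moreover, $F=J$ up to a constant on the region where all $|t_i|\le\lambda/(2\mu)$.

In both cases, one step of (2.2) solves

$$(1+e_j)w_j^+=\bar b_j-\mu(Dw^+)_j+\mu(S^Tt^+)_j,\qquad(1+e_i')t_i^+=(Sw^++x^\circ)_i, \tag{A.3}$$

where $e_j=\pi(w_j)/w_j\ge0$ and $0\le e_i'\le\lambda/\varepsilon$. The least squares estimate solves the same equations with all $e_j$ and $e_i'$ equal to zero. For small $\mu$, every solution of (A.3) satisfies $\|w^+\|+\|t^+\|\le C$. A global minimizer of $F$ in Case 2 is a fixed point, by (2.3). So in that case the iterates and the global minimizers all lie in the region where $F$ and $J$ agree.

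*Step 3: A decomposition and a descent inequality.* Put

$$B_j(s)=\tfrac12s^2+\Pi(s)-\bar b_js-\mu\phi_j(s)+\text{constant},$$

normalized by $B_j(w_j^*)=0$, and let $B(w)=\sum_jB_j(w_j)$. With a suitable constant in $J$,

$$J=\Gamma+V,\qquad V=B/\mu+W+\delta\alpha(z)^4. \tag{A.4}$$

By (A.2) and the choice of $\bar b_j$, $B_j$ vanishes on $I_j$. Also $B_j''\ge0$ within distance $\mu$ of $I_j$, and $B_j''\ge-C\mu$ within distance $\mu$ of any of the intervals $\pm I_i$. Almost everywhere else $B_j''\ge c$; for SCAD this uses $a>2$. The intervals are separated by gaps of fixed length. Integrating outward from $I_j$ therefore shows that $B_j'\ge0$ to the right of $I_j$, that $B_j'\le0$ to its left, and that

$$|B_j'(s)|\ge c\{\operatorname{dist}(s,I_j)-\mu\}_+,\qquad B_j(s)\ge c\{\operatorname{dist}(s,I_j)-\mu\}_+^2. \tag{A.5}$$

In particular, $J\ge0$. On a fixed neighborhood of $w^*$ we also have $B_j''\le C$, and hence

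$$B(w)\le C\operatorname{dist}(w,\mathcal B)^2\le C\{\|\nabla B(w)\|^2+\mu^2\}. \tag{A.6}$$

Subscripts $k$ on $J$, $\Gamma$, $\nabla V$ and $z$ will denote values at the $k$th iterate. Suppose that all $w_j^{(k)}\ge\lambda/4$. Then $e_j\le4$, so the Hessian of the surrogate for $J$, in the variables $(t,w)$, lies between two fixed positive multiples of $\operatorname{diag}(I,\mu^{-1}I)$. By (2.3), $J_k-J_{k+1}$ is at least a constant times each of

$$\|\nabla_tJ\|^2+\mu\|\nabla_wJ\|^2\qquad\text{and}\qquad\mu^{-1}\|w^{(k+1)}-w^{(k)}\|^2.$$

Since $\psi'\ge1$, we have $\Gamma\le\frac12\|\nabla_t\Gamma\|^2$ and $\|\nabla_w\Gamma\|\le C\|\nabla_t\Gamma\|$. As $\nabla_tJ=\nabla_t\Gamma$, it follows that

$$J_k-J_{k+1}\ge c\max\left\{\Gamma_k+\mu\|\nabla V_k\|^2,\ \mu^{-1}\|w^{(k+1)}-w^{(k)}\|^2\right\}. \tag{A.7}$$

*Step 4: Reaching the valley.* We show that, for each $\delta$ and all small $\mu$, some index $k_0$ satisfies

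$$J_{k_0}\le\delta,\qquad z_{k_0}\ge1/2. \tag{A.8}$$

Since $H(w^*)=\delta e^{-4}$, there is a ball of radius $\nu_1$ about $w^*$, independent of $\mu$, on which $H\le\delta/2$, $z\ge1/2$, all $w_j\ge\lambda/4$, and (A.6) holds. Let $\nu_2$ be a sufficiently small multiple of $\nu_1$.

As $\mu\to0$, the function $\pi$ converges uniformly on compact subsets of $(0,\infty)$ to a continuous function $\pi^0$, and $\bar b_j\to b_j^0=w_j^*+\pi^0(w_j^*)$. By (A.3), the $j$th coordinate of the least squares estimate tends to $b_j^0$, and its update tends to the map

$$T_j(s)=\frac{b_j^0}{1+\pi^0(s)/s}.$$

This map is continuous and nondecreasing, and it fixes $w_j^*$. For $s>w_j^*$, (A.5) gives $s+\pi^0(s)-b_j^0=\lim B_j'(s)>0$, so $T_j(s)<s$. The iterates of $T_j$ from $b_j^0$ therefore decrease to $w_j^*$. Consequently there is a fixed $k_1\ge1$ such that $\|w^{(k_1)}-w^*\|<\nu_2$ for all small $\mu$. For each such $\mu$, the same holds for starting values near $\tilde\beta$, by continuity.

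By (A.6), $\mu J_{k_1}\le C(\nu_2^2+\mu)$. While $w^{(k)}$ stays in the ball of radius $\nu_1$ and $J_k>\delta$, (A.4) and (A.6) give

$$\Gamma_k+\mu\|\nabla V_k\|^2\ge c\{\Gamma_k+B(w^{(k)})/\mu\}-C\mu\ge cJ_k/2-C\mu\ge cJ_k/4$$

for small $\mu$. By (A.7), $J_k$ then decreases geometrically at a fixed rate, and $\|w^{(k+1)}-w^{(k)}\|\le C\sqrt{\mu J_k}$. The total movement during these steps is at most $C(\nu_2+\sqrt\mu)<\nu_1-\nu_2$. So the iterates remain in the ball until $J_k\le\delta$, which proves (A.8).

*Step 5: Staying in the valley.* For $k\ge k_0$ we have $J_k\le\delta$, so $\operatorname{dist}(w^{(k)},\mathcal B)\le C\sqrt\mu$ by (A.5). Thus (A.7) applies, and $z_k\le1+C\sqrt\mu\le2$.

When $z_k>0$, put $s_k=1/z_k$, and call the index $k$ *low* if $J_k\le\delta e^{8-4s_k}$. Every index $k\ge k_0$ with $s_k\le2$ is low, including $k_0$. Let $\ell(k)$ be the last low index in $[k_0,k]$. We claim that, if $\delta$ is small enough,

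$$z_k>0\quad\text{and}\quad s_k\le s_{\ell(k)}+5\qquad\text{for all }k\ge k_0. \tag{A.9}$$

We first record what (A.9) implies at a given $k$. By monotonicity, $J_k\le\delta e^{28-4s_k}$. Then (3.2) and (A.7) give

$$\|w^{(k)}-\sigma(z_k)\|\le C\sqrt\delta\,e^{-s_k},\qquad\|w^{(k+1)}-w^{(k)}\|\le C\sqrt\delta\,e^{-2s_k}. \tag{A.10}$$

For small $\delta$, it follows that $z_{k+1}>0$, that $|s_{k+1}-s_k|\le1/2$, and that (3.3) applies at $w^{(k)}$.

Fix a small $\nu_0\in(0,1/2)$, independent of $\delta$ and $\mu$. For small $\delta$ and $\mu$, (A.10) and Proposition 3.1(a) give two further conclusions:

(i) If $z_k\le1-\nu_0$, then $w^{(k)}$ lies in a fixed compact subset of the interior of $\mathcal B$, where $B=0$.

(ii) If $z_k>1-\nu_0$, then $w^{(k)}$ lies in a fixed compact subset of the neighborhood in Proposition 3.1(d).

Now assume (A.9) through index $k$, and put $\ell=\ell(k)$. If $k+1$ is low, there is nothing more to prove. Otherwise we must show that $s_{k+1}\le s_\ell+5$.

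An index $i$ with $\ell<i\le k$ is not low. Hence $s_i>2$, conclusion (i) applies, and $\Gamma+W\ge J/2$ at that iterate. By (3.3),

$$\Gamma_i+\mu\|\nabla V_i\|^2\ge c\mu e^{-2s_i}J_i.$$

Taking the geometric mean of the two terms in (A.7), we obtain

$$J_i-J_{i+1}\ge ce^{-s_i}\sqrt{J_i}\,\|w^{(i+1)}-w^{(i)}\|.$$

The usual Łojasiewicz length estimate [1] now applies. Since $s_i\le s_\ell+5$ and $J_i-J_{i+1}\le2\sqrt{J_i}(\sqrt{J_i}-\sqrt{J_{i+1}})$,

$$\|w^{(i+1)}-w^{(i)}\|\le Ce^{s_\ell}\big(\sqrt{J_i}-\sqrt{J_{i+1}}\big).$$

Summing, and using (A.10) for the step from $\ell$, gives

$$\sum_{i=\ell}^k\|w^{(i+1)}-w^{(i)}\|\le C\sqrt\delta\,e^{-s_\ell}. \tag{A.11}$$

Suppose that $s_{k+1}>s_\ell+5$, and put $l=\lceil s_\ell\rceil+1\ge2$. The increments of $s_i$ are at most $1/2$ in absolute value. So some index in $[\ell,k]$ has $|s_i-l|\le1/4$, and another has $|s_i-l-1|\le1/4$. Proposition 3.1(b), (A.10) and (A.11) then yield

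$$\frac1{s_\ell+3}\le\|\kappa_{l+1}-\kappa_l\|\le C\sqrt\delta\,e^{-s_\ell}.$$

Because $(s+3)e^{-s}\le3$ for $s\ge0$, this is impossible for small $\delta$. This proves (A.9). None of the conditions imposed on $\delta$ involves $\mu$, so the parameters can be chosen in the stated order.

*Step 6: The limit set.* By (A.7), $\Gamma_k\to0$ and $\nabla V_k\to0$. Suppose that some limit point has $z>0$. If it is a limit of points of type (ii), then $\nabla B\ge0$ componentwise there, and Proposition 3.1(d) gives

$$Z^T\nabla V\ge\delta Z^T\nabla\{\alpha(z)^4\}>0,$$

a contradiction. If it is a limit of points of type (i), then $\nabla_0W=0$ there, so $W=0$ by (3.3). Since $W\ge0$, this forces $\nabla W=0$. Hence $\nabla V=\delta\nabla\{\alpha(z)^4\}\ne0$, again a contradiction.

Thus $z_k\to0$. It follows that $J_k\to0$, so every limit point is a global minimizer. By (A.10), $w^{(k)}-\sigma(z_k)\to0$. Since $s_k\to\infty$ with increments at most $1/2$, the sequence $s_k$ meets $[l-1/4,l+1/4]$ for every large $l$. By Proposition 3.1(a) and (b), the limit set of $w^{(k)}$ is exactly the graph over $K_0$ described there. This proves Theorem 3.1.

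In Case 2, $\Gamma_k\to0$ implies that $\psi(t_i^{(k)})-x_i^{(k)}\to0$ for each $i$. The limit set of $t^{(k)}$ is therefore $K$, which proves Theorem 3.2. □

REMARK. With $\varepsilon=0$, Theorem 3.1 also holds for the local linear approximation [19], which minimizes $\frac12\beta^TG\beta-b^T\beta+\sum_jp'(|\beta_j^{(k)}|)|\beta_j|$. At the points considered in Steps 4–6, the vector $G^{-1}\{b-\pi(w^{(k)})\}$ has positive components, so it is this minimizer. Then (2.3) holds with $E_k=0$, which gives (A.7). In Step 4 one uses $T_j(s)=b_j^0-\pi^0(s)$, and the rest of the proof is unchanged.

PROOF OF PROPOSITION 3.2. Let $\beta$ be a limit point from any starting value. Pass to a subsequence along which $\beta^{(k)}\to\beta$ and $p'(|\beta_j^{(k)}|+)\to g_j$ for every $j$. Since $\Delta_k\to0$, (2.2) gives

$$b=G\beta+\left(\frac{g_j\beta_j}{\varepsilon+|\beta_j|}\right)_{j\le d}. \tag{A.12}$$

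Each pair $(\beta_j,g_j)$ lies in the closure of the graph of $t\mapsto p'(|t|+)$. This function is bounded and monotone on each half-line. Filling in its jumps and parameterizing by arc length shows that the closure lies in a Lipschitz image of $R$. Hence $(\beta,g)$ lies in a Lipschitz image of $R^d$ that depends only on $p$.

Consider the set of all triples $(\beta,g,b)\in R^{3d}$ satisfying (A.12), with $\varepsilon$ fixed or given by (3.4). It is semialgebraic, and it contains only finitely many $b$ for each $(\beta,g)$. This is clear for fixed $\varepsilon$. Under (3.4), $\varepsilon$ must solve one of the equations

$$\varepsilon=\pm\frac{\tau}{2np'(0+)}(G^{-1}b)_j,$$

with $b$ given by (A.12). Each right side is a rational function of $\varepsilon$ that is bounded at infinity, so there are finitely many solutions.

A semialgebraic set with finite fibers is a finite union of graphs of $C^1$ maps over $C^1$ manifolds, by cell decomposition [17]. It is therefore a countable union of Lipschitz graphs. Composing with the parameterization of $(\beta,g)$ and extending to $R^d$, we obtain countably many Lipschitz maps $(U_i,V_i):R^d\to R^d\times R^d$ whose images contain every pair $(\beta,b)$ in which $\beta$ is a limit point for $b$.

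By the area formula [8], a Lipschitz map from $R^d$ to $R^d$ takes almost every value at most countably many times. Apply this to each $V_i$. For almost every $b$, there are then at most countably many possible limit points, over all starting values. A countable continuum is a single point, so the iterates converge. Finally, $\mathbf y\mapsto\mathbf X^T\mathbf y/n$ is a linear surjection, so the exceptional responses form a null set. □
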